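# A Short Proof of the Durand–White Bound for Parallel Simulated Annealing in Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durand and White proved that if simulated annealing computes each change in energy with error at most $\delta$, then the equilibrium probability of every state is within a factor $e^{2d\delta/T}$ of its Boltzmann probability. Here $T$ is the temperature and $d$ is the diameter of the finite state space. Their proof assumes symmetric move generation and detailed balance at equilibrium. Under the same assumptions, we give a proof consisting of one chain of inequalities and a normalization. It yields the smaller factor $e^{d\delta/T}$, which is best possible for general errors bounded by $\delta$. We also show that detailed balance cannot be weakened to stationarity in either bound.

**Keywords:** Parallel simulated annealing; Metropolis algorithm; detailed balance; perturbation bounds.

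Simulated annealing (SA) searches for a state of low cost by proposing small changes and accepting each with a probability determined by the change in cost. In parallel simulated annealing (PSA), a processor may compute that change from a state which other processors have since altered. The algorithm then visits states with the wrong frequencies. The main theorem of Durand and White [2, Theorem 2] limits this distortion.

Their proof has two stages. The first compares each perturbed acceptance probability with the exact one, in four cases determined by the signs of the true and perceived changes in energy. The second multiplies ratios of these probabilities along a path, telescopes the exact ratios, and recovers the Boltzmann distribution from a sum split into uphill and downhill terms.

In this paper we eliminate the first stage and most of the second. We compare a perturbed move directly with its own reverse. The largest possible acceptance probability in one direction and the smallest in the other contain a common factor, which cancels whatever the signs may be. The resulting proof is one paragraph long, uses no lemma, and halves the exponent. Its hypotheses are those of the original proof: a finite connected state space, symmetric move generation, bounded errors, and detailed balance for the perturbed algorithm.

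Section 1 fixes notation and Section 2 reviews earlier work. Section 3 states the error model and gives the proof, which is contained in Section 3.2. The later subsections examine the constant and the hypotheses, and the proof does not depend on them.

## 1 Serial Simulated Annealing

Let $S$ be a finite set of states, let $E_s$ be the energy of state $s$, and write $\Delta E_{uv}=E_v-E_u$. From state $u$, the algorithm proposes state $v$ with probability $q_{uv}$, where $q_{uv}=q_{vu}$. Distinct states are *adjacent* if $q_{uv}>0$. We assume that the resulting graph is connected and denote its diameter by $d$.

Fix a temperature $T>0$. The *Boltzmann distribution* is

$$P(s)=\frac{e^{-E_s/T}}{\sum_t e^{-E_t/T}}\,.$$

The *Metropolis* algorithm [7] accepts a proposed move from $u$ to $v$ with probability

$$P_{uv}=\min\left(1,\,e^{-\Delta E_{uv}/T}\right)=\min\left(1,\,\frac{P(v)}{P(u)}\right). \tag{1}$$

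The textbook reason that this rule preserves $P$ is that $P(u)P_{uv}=\min(P(u),P(v))$ is symmetric in $u$ and $v$. Our proof uses a perturbed form of this symmetry.

## 2 Simulated Annealing with Inexact Costs

Durand and White [2] give the only earlier proof of the diameter bound known to us. We retain their idea of passing a local estimate along a shortest path. They credit Sorkin with observing that the diameter must enter the bound, and they note that their preliminary reports and an analysis by Greening [3] omit it. Greening's dissertation [4] also treats annealing with errors, but we have not been able to consult it.

General perturbation theory for Markov chains gives bounds in terms of other parameters. O'Cinneide [8] bounds the relative error in each stationary probability, with an exponent proportional to the number of states. Thiede, Van Koten and Weare [11] refine this using hitting probabilities. For inexact Metropolis algorithms, Alquier *et al.* [1], Rudolf and Schweizer [9] and Solinas *et al.* [10] bound total variation or Wasserstein distances using the convergence rate of the exact chain. These are not pointwise bounds in terms of the diameter.

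Closer to our subject, Maes and Netočný [6, Corollary II.2] use Kirchhoff's spanning tree formula to bound ratios of stationary probabilities along self-avoiding paths, without assuming detailed balance. They take the ratio of forward to backward rates on each edge as given, whereas here that ratio is what must be estimated. We return to their result in Section 3.4.

## 3 Impact of Error on Equilibrium

### 3.1 The Model of Error

We suppose that a proposed move from $u$ to $v$ is judged using $\Delta E_{uv}+\epsilon_{uv}$ in place of $\Delta E_{uv}$. The error $\epsilon_{uv}$ may be random, with any distribution depending on the ordered pair $(u,v)$, provided that $|\epsilon_{uv}|\le\delta$. The acceptance probability is then the expectation

$$P'_{uv}=\mathbb{E}\,\min\left(1,\;e^{-\epsilon_{uv}/T}\,\frac{P(v)}{P(u)}\right). \tag{2}$$

This includes the model of simultaneous moves in [2, Equation 6]. In that model, a move $m$ is a map defined on a subset of $S$. When it is applied at $u$ to give $v=m(u)$, it is evaluated at a possibly out-of-date state $s$ in its domain, chosen with probability $\Pi_{um}(s)$. Thus

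$$P'_{uv}=\sum_s \Pi_{um}(s)\,P_{s,m(s)}\,. \tag{3}$$

This is Equation 2 with $\epsilon_{uv}=\Delta E_{s,m(s)}-\Delta E_{uv}$, and our $\delta$ is the maximum error, denoted $\delta_m$ in [2].

The perturbed chain passes from $u$ to an adjacent state $v$ with probability $q_{uv}P'_{uv}>0$. It is therefore irreducible and has a unique stationary distribution $P'$. As in [2], *equilibrium* means that the flows between two adjacent states are equal. Since $q$ is symmetric, this is the *detailed balance* condition

$$P'(u)\,P'_{uv}=P'(v)\,P'_{vu}\qquad\text{for all adjacent }u,v. \tag{4}$$

Durand and White impose this condition on the perturbed algorithm in their proof, where it appears as their Equation 10.

### 3.2 Bounds on the Distribution of States

**Theorem 1** *Let the state space be finite and connected, with diameter $d$ and symmetric move generation. Suppose that every error in $\Delta E$ is at most $\delta$ in absolute value, and that $P'$ is an equilibrium distribution in the sense of Equation 4. Then for every state $s$,*

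$$e^{-d\delta/T}\,P(s)\;\le\;P'(s)\;\le\;e^{+d\delta/T}\,P(s)\,.$$

*In particular, the bounds of [2, Theorem 2], which have $2d$ in place of $d$, hold.*

**Proof:** Put $c=e^{\delta/T}$ and $r(s)=P'(s)/P(s)$. The factor $e^{-\epsilon_{uv}/T}$ in Equation 2 always lies between $1/c$ and $c$. Hence, for adjacent $u$ and $v$,

$$r(v)\,\min\bigl(P(v),\,P(u)/c\bigr)\;\le\;P'(v)P'_{vu}\;=\;P'(u)P'_{uv}\;\le\;r(u)\,\min\bigl(P(u),\,cP(v)\bigr). \tag{5}$$

The minimum on the right is exactly $c$ times the positive minimum on the left, so $r(v)\le c\,r(u)$. Any two states are at most $d$ moves apart, so $\max r\le c^d\min r$. Finally, $\sum_s P(s)r(s)=1$ gives $\min r\le 1\le\max r$. Therefore $\max r\le c^{d}$ and $\min r\ge c^{-d}$. $\Box$

Bounds on macroscopic quantities follow. For a function $F$ on $S$, let $\langle F\rangle$ and $\langle F\rangle'$ be its averages under $P$ and $P'$.

**Corollary 1** *Under the hypotheses of Theorem 1, every nonnegative function $F$ satisfies*

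$$e^{-d\delta/T}\langle F\rangle\;\le\;\langle F\rangle'\;\le\;e^{+d\delta/T}\langle F\rangle\,.$$

**Proof:** Multiply the bounds of Theorem 1 by $F(s)$ and sum over $s$. $\Box$

For example, $F$ may be the energy measured from its minimum. A function taking both signs can be split into its positive and negative parts.

### 3.3 Tightness of the Bounds

**Theorem 2** *Fix $d\ge1$, $\delta>0$ and $T>0$. Over all systems satisfying the hypotheses of Theorem 1, with errors as in Equation 2, neither constant in that theorem can be improved.*

**Proof:** Let $S=\{0,1,\dots,d\}$ be a path. Propose each neighbor with probability $1/2$, and remain in place with probability $1/2$ at the two ends. Set $E_i=iH$ and $\epsilon_{uv}=(v-u)\theta$, where $\theta$ is either $\delta$ or $-\delta$. The perturbed algorithm is the exact Metropolis algorithm for the energies $i(H+\theta)$, so Equation 4 holds and

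$$\frac{P'(d)}{P(d)}=e^{-d\theta/T}\;\frac{\sum_{i=0}^d e^{-iH/T}}{\sum_{i=0}^d e^{-i(H+\theta)/T}}\,.$$

Both sums tend to $1$ as $H\to\infty$. $\Box$

### 3.4 The Role of Detailed Balance

A stationary distribution need not satisfy Equation 4, so one may ask whether the theorem of [2] remains true when equilibrium is read as stationarity alone. It does not. The example below uses a rarely visited state to make the diameter small. The device of suppressing all but selected paths is also used in [6, Proposition III.1].

**Theorem 3** *For every $\eta>0$ there is a system of the form of Equation 3, with symmetric move generation, $T=1$ and $d=\delta=2$, whose perturbed chain is irreducible and aperiodic and whose stationary distribution has $P'(s)<\eta P(s)$ at some state $s$.*

**Proof:** Choose an even $k\ge2$ with $2ke^{-k}<\eta$. Let $S$ be a wheel, consisting of a rim $\mathbb{Z}_{2k}$ and a hub adjacent to every rim state. Its diameter is $2$. Set $q=1/(2k)$ on each spoke and $q=\frac12\left(1-\frac1{2k}\right)$ on each rim edge. Give energy $0$ to the even rim states, $1$ to the odd ones, and $H>1$ to the hub.

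Each direction of each spoke is a separate move, defined at a single state, and so is evaluated without error. The two remaining moves are $i\mapsto i+1$ and $i\mapsto i-1$, defined on the rim. Both have $\Delta E=+1$ at even states and $\Delta E=-1$ at odd states, so $\delta=2$.

Let $|i|$ be the distance from $i$ to $0$ along the rim. Evaluate a rim move from $u$ at whichever of $u$ and $u+1$ is odd if the move decreases $|u|$, and at whichever is even if it increases $|u|$. Moves toward $0$ are then accepted with probability $1$, and moves away from $0$ with probability $e^{-1}$. The chain is irreducible, and it is aperiodic because some moves may be rejected.

Now let $H\to\infty$. The transition matrix converges to one in which the hub is transient and the rim is the only closed class. The limiting chain has the unique stationary distribution $\mu(i)\propto e^{-|i|}$ on the rim, since these weights balance every rim edge. Every limit point of $P'$ is stationary for the limiting chain, so $P'\to\mu$. At the even state $k$,

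$$P'(k)\to\mu(k)<e^{-k},\qquad P(k)\to\frac{1}{k(1+e^{-1})}>\frac1{2k}\,.$$

Hence $P'(k)/P(k)<2ke^{-k}<\eta$ for large $H$. $\Box$

Taking $k=12$ already violates the lower bound $e^{-2d\delta/T}=e^{-8}$. The weights $\Pi_{um}$ here are chosen adversarially, and we do not claim that a particular scheduler produces them. The example shows that Equation 3 and stationarity alone imply no lower bound in terms of $d$, $\delta$ and $T$ other than zero.

Without detailed balance, our proof still applies if shortest paths are replaced by longer ones. The next theorem is the form that the bound of Maes and Netočný [6] takes in this model. We derive it directly from the standard balance of stationary flow across a cut [5].

**Theorem 4** *Keep the hypotheses of Theorem 1, except that $P'$ is only assumed to be stationary. Then its bounds hold with $d$ replaced by the number $D$ of edges in a longest self-avoiding path in $S$.*

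**Proof:** Call a step from $u$ to an adjacent state $v$ *forward* if $P'(v)P'_{vu}\le P'(u)P'_{uv}$. For such a step, Equation 5 holds with $\le$ in place of its equality, so $r(v)\le c\,r(u)$.

Fix $s$, and let $R$ consist of $s$ and all states reachable from it by forward steps. Stationarity and the symmetry of $q$ give

$$\sum q_{uv}\bigl(P'(u)P'_{uv}-P'(v)P'_{vu}\bigr)=0\,,$$

where the sum is over adjacent pairs with $u\in R$ and $v\notin R$. No step leaving $R$ is forward, so every term is negative. The sum must therefore be empty, and $R=S$ by connectedness.

A shortest forward path is self-avoiding, so every state can be reached from every other in at most $D$ forward steps. Thus $\max r\le c^D\min r$, and we conclude as in Theorem 1. $\Box$

### 3.5 Discussion

The argument in [2] passes through the intermediate bounds

$$P_{uv}/c\;\le\;P'_{uv}\;\le\;c\,P_{uv}\,, \tag{6}$$

and pays a factor $c$ for each direction of each edge. One could shorten that argument by deriving Equation 6 from the fact that $x\mapsto\max(0,x)$ is $1$-Lipschitz. The shortened version would still have two stages, and it would still need the exact chain as a reference.

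Nor could any argument using only Equations 4 and 6 improve the exponent $2d$. On the path of Theorem 2, with $H$ large, multiply the exact uphill acceptance probabilities by $c$ and the downhill ones by $1/c$. Both equations hold, and $P'(d)/P(d)\to c^{2d}$ as $H\to\infty$. Errors in $\Delta E$ cannot produce this system, because a steep downhill move is accepted despite a bounded error. Equation 6 discards that information by moving $c$ outside the minimum. Equation 5 leaves $c$ inside, where the two minima cancel. Omitting the first stage is thus the source of both the shorter proof and the better constant.

Two limitations of the original theorem remain. It concerns a fixed temperature, so it does not describe cooling in finite time. It is also a worst-case bound, and becomes weak when $T$ is small compared with $d\delta$.

## 4 Conclusion

We have proved the Durand–White bound by comparing each perturbed move with its reverse. Under their assumptions of symmetric move generation and detailed balance, the ratio $P'/P$ changes by a factor of at most $e^{\delta/T}$ across each edge and has mean $1$ under $P$. It therefore lies between $e^{-d\delta/T}$ and $e^{d\delta/T}$, and these constants are optimal for general bounded errors. When only stationarity is assumed, the diameter bound can fail, but the same inequality gives a bound in terms of the longest self-avoiding path.

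## References

[1] P. Alquier, N. Friel, R. Everitt, and A. Boland. Noisy Monte Carlo: Convergence of Markov chains with approximate transition kernels. *Statistics and Computing*, 26:29–47, 2016. arXiv:1403.5496.

[2] M. D. Durand and S. R. White. Trading accuracy for speed in parallel simulated annealing with simultaneous moves. *Parallel Computing*, 26:135–150, 2000. (Theorem and equation numbers refer to the manuscript of May 7, 1999.)

[3] D. R. Greening. Equilibrium conditions of asynchronous parallel simulated annealing. In *International Workshop on Placement and Routing*. Microelectronics Center of North Carolina, May 1990.

[4] D. R. Greening. *Simulated Annealing with Errors*. PhD thesis, University of California, Los Angeles, 1995.

[5] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[6] C. Maes and K. Netočný. Heat bounds and the blowtorch theorem. *Annales Henri Poincaré*, 14:1193–1202, 2013. arXiv:1207.1122.

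[7] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21:1087–1092, 1953.

[8] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[9] D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24:2610–2639, 2018. arXiv:1503.04123.

[10] M. Solinas, A. Valenti, N. Bou-Rabee, and R. Wiersema. Neural quantum states in mixed precision. arXiv:2601.20782, 2026.

[11] E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36:917–941, 2015. arXiv:1410.1431.
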